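# LLM Detection as a Tax: Short Proofs of Its Downstream Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing content that looks LLM-generated changes how people use LLMs. Jagadeesan, Hashimoto and Kleinberg (2026) showed in a stylized model that a detector can raise LLM usage and lower output quality, although it never raises the attribute that it detects. We give short, self-contained proofs of these results at full strength. We treat the detector as a tax on the user's unedited draft, which lets us compare choices without first characterizing the user's optimum. The same arguments give two improvements. The sufficient and necessary conditions for a rise in usage, known to match for linear quality, match for every concave quality function in the model. The quality theorem also holds with one of its hypotheses removed.

## 1 Introduction

A school or conference that adopts an LLM detector usually hopes for less reliance on LLMs, or for better work. Authors can respond in two ways: they can delegate less to the LLM, or they can edit their drafts until the detector accepts them. The detector's effect depends on how these responses interact.

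Jagadeesan, Hashimoto and Kleinberg (2026), henceforth JHK, model this interaction. Their central result gives conditions under which detection *increases* LLM usage, and companion theorems treat quality and the detected attribute. Their analysis rests on a partial characterization of the user's optimal workflow. It requires many cases, because users may edit past the threshold and the allocations at which they edit need not form an interval.

In this work, we show that this characterization can be skipped. A user whose draft would be flagged pays the penalty or the net cost of evading it, whichever is smaller. This amount is a tax that depends on one coordinate of the draft and is the same function for every user. We use it to reprove all four theorems in the body of JHK, keeping their numbering.

- **LLM usage (Section 3).** A user abandons their preferred allocation only to pay less tax. This gives the necessary condition (Theorem 2), replacing JHK's location of the optimum, their topological analysis of the editing region, and their uses of Berge's maximum theorem. The sufficient condition (Theorem 1) is a comparison of two allocations. A Riemann sum then shows that the conditions are equivalent (Proposition 1).

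- **Output quality (Section 4).** JHK give separate constructions for finite and infinite editing costs, the first with four coupled small parameters. We use one user, who has no production cost and whose own writing lies exactly on the threshold. This user maximizes quality when there is no detector, and a tangent-line bound shows that the detector drives them off the LLM (Theorem 3).

- **Detected attribute (Section 5).** The rise-then-fall pattern (Theorem 4) follows by comparing the user's two choices directly, with no case split.

The proofs use only calculus and compactness, and assume no result of JHK.

### 1.1 Related Work

Our arguments draw on *strategic classification*, *comparative statics* and the *economics of enforcement*.

**Strategic classification.** JHK's model extends the costly gaming of Hardt et al. (2016). Huang and Vishnoi (2026) consider detection penalties in a dynamic model of delegation, and Ebrahimi and Franceschetti (2026) interpret audits as prices on gaming. We know of no proof of JHK's theorems other than the original.

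We keep several of JHK's ingredients. Their Lemmas 5–7 optimize over post-processing case by case, and the minimum that we call the tax appears inside their quality calculations. The user type in Theorem 1 is theirs, as is the derivative bound on the diagonal in Corollary 1. So is the idea of placing the LLM's output just above the threshold and adjusting quality through an undetected coordinate. Our contributions are the route around their characterization, the simpler types in Theorems 3 and 4, and the two improvements.

**Comparative statics.** Comparing the optimality inequalities of two problems is the standard device of monotone comparative statics (Topkis, 1978; Milgrom and Shannon, 1994). Dekel, Quah and Sinander (2022) apply it to general adjustment costs. Our proofs of Theorem 2 and of the weak inequalities in Theorem 4 are elementary instances of it.

**Enforcement and taxation.** Costly avoidance of detection is a classical topic (Malik, 1990; Sanchirico, 2006), and it is known that avoidance can make punishment backfire (Nussim and Tabbach, 2008). Our user in Theorem 3 behaves like a taxpayer who bunches at a threshold (Kleven and Waseem, 2013).

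## 2 Model

We recall JHK's model and then define the tax.

### 2.1 Output Detection and Quality

An output is a vector $z\in\mathbb R^D$. The detector flags it when $z_1>\nu$, and its author then loses $\beta>0$. Quality is $Q(z)=\sum_i Q_i(z_i)$, where each $Q_i$ is concave and $C^2$, and $Q_1$ is monotone.

### 2.2 User Types and Workflow Decisions

A *type* $(h,\ell,\gamma)$ consists of a human output $h\in\mathbb R^D$, an LLM output $\ell\in\mathbb R^D$ with $\ell_1>h_1$, and a production cost $\gamma\ge0$. The user delegates a fraction $\alpha\in[0,1]$ of the work and obtains the *draft* $m(\alpha)=h+\alpha(\ell-h)$. They then edit it to some $z\le m(\alpha)$, coordinatewise. Their utility is

$$U(\alpha,z)=Q(z)-\beta\,\mathbf 1[z_1>\nu]-\gamma(1-\alpha)-\sum_i C_i(m_i(\alpha),z_i).$$

Editing costs come in two kinds. *Infinite* costs have $C_i(x,x)=0$ and $C_i(x,y)=\infty$ for $y<x$. *Finite* costs are $C^2$ on $\{y\le x\}$, up to the boundary, and satisfy:

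- **(A1)** $C_i(x,y)>Q_i(y)-Q_i(x)$ for $y<x$.
- **(A2)** $C_i(x,y)$ strictly increases in $x$ and strictly decreases in $y$.
- **(A3)** $C_i(x,y)\ge0$, with equality exactly when $y=x$.
- **(A4)** For each $y$, $C_i(x,y)\to\infty$ as $x\to\infty$.
- **(A5)** For each $x_0$, $\sup_{x\ge x_0}\big(Q_i(y)-C_i(x,y)\big)\to-\infty$ as $y\to-\infty$.

The user maximizes $U$, resolving ties toward smaller $\alpha$ and then toward smaller $z_1$. We write $(\hat\alpha,\hat z)$ for this choice, and $(\alpha^*,z^*)$ for the choice without a detector, that is, with the penalty term deleted. Throughout, $\nu\in\mathbb R$, $Q$ and $C$ are fixed, and $\partial_k$ is the derivative in the $k$th argument.

### 2.3 The Detection Tax

Define the *value of a draft* and the *net cost of an edit* by

$$f(\alpha)=Q(m(\alpha))-\gamma(1-\alpha),\qquad K_i(x,y)=C_i(x,y)+Q_i(x)-Q_i(y).$$

The function $f$ is concave. For both kinds of cost, $K_i(x,x)=0$ and $K_i(x,y)>0$ when $y<x$. The *evasion cost* and the *tax* are

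$$E(x)=\min_{y\le\nu}K_1(x,y)\quad(x>\nu),\qquad\qquad T(x)=\begin{cases}0,&x\le\nu,\\ \min\{\beta,E(x)\},&x>\nu.\end{cases}$$

For infinite costs, $E=\infty$. For finite costs, the minimum is attained by continuity and (A5), so $0<E(x)<\infty$.

**Lemma 1.** *For every type, both choices exist, and:*

1. *$\alpha^*$ is the least maximizer of $f$, and $z^*=m(\alpha^*)$.*
2. *$\hat\alpha$ is the least maximizer of $f(\alpha)-T(m_1(\alpha))$. The user edits at most the first coordinate, and $\hat z=m(\hat\alpha)$ if $m_1(\hat\alpha)\le\nu$.*

The proof is in Appendix A.

## 3 Impact on LLM Usage

Delegating more raises the draft's first coordinate. A detector can therefore encourage delegation when a more conspicuous draft carries a smaller tax. JHK state their conditions for finite costs in terms of

$$W(x)=\max_{y\le\nu}\big(Q_1(y)-C_1(x,y)\big)=Q_1(x)-E(x).$$

Full proofs for this section are in Appendix B.

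### 3.1 Sufficient condition for higher usage

**Theorem 1.** *Suppose that costs are finite and that some $b>a>\nu$ satisfy*

$$W(b)-W(a)>Q_1'(a)(b-a).\tag{1}$$

*Then there is a single type for which $\hat\alpha>\alpha^*$ at every penalty $\beta>\bar\beta:=E(a)$.*

**Proof sketch.** Take a user whose drafts run from $a$ to $b$ and who is indifferent at the margin to using the LLM. For $\beta>E(a)$, condition (1) ensures that full delegation saves more in tax than it loses in draft value.

### 3.2 Necessary condition for higher usage

**Theorem 2.** *Let $\beta>0$, and suppose that $\hat\alpha>\alpha^*$ for some type. Then costs are finite and some $b>a>\nu$ satisfy*

$$W(b)-W(a)>Q_1(b)-Q_1(a).\tag{2}$$

**Proof sketch.** Moving up from $\alpha^*$ cannot improve $f$, so it must lower the tax. The evasion cost must then fall as well, and (2) says exactly that $E(a)>E(b)$.

**Corollary 1.** *Every type has $\hat\alpha\le\alpha^*$ if costs are infinite, if $Q_1$ is weakly increasing, or if $\partial_1\partial_2C_1\le0$ everywhere.*

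### 3.3 The two conditions coincide

JHK observe that (1) and (2) agree for linear $Q_1$. By passing to a subinterval, we can dispense with linearity.

**Proposition 1.**

1. *For finite costs, some pair $b>a>\nu$ satisfies (1) if and only if some such pair satisfies (2).*
2. *For each $\beta>0$, some type has $\hat\alpha>\alpha^*$ if and only if $T$ fails to be weakly increasing.*

**Implications for institutions.** Within the model, a detector raises nobody's LLM usage exactly when its tax is monotone. This can be checked without knowing any user's type.

## 4 Impact on Quality

Even a monotone tax can do harm, because it can deter delegation that would have improved the output.

**Theorem 3.** *Let $\beta>0$, and suppose that $Q_j$ is non-constant for some $2\le j\le D$. If costs are finite, assume also that*

$$\partial_1C_1(\nu,\nu)>-Q_1'(\nu).\tag{3}$$

*Then some type has $Q(\hat z)<Q(z^*)$. There are also types with $Q(\hat z)>Q(z^*)$ and with $Q(\hat z)=Q(z^*)$.*

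This contains JHK's Theorems 3 and 9. Those results require one of the conditions of Corollary 1, and have $\max\{0,-Q_1'(\nu)\}$ on the right of (3).

**Proof sketch.** Just above the threshold, the tax lies above a line of positive slope. Take a user with $h_1=\nu$ and $\gamma=0$ whose quality initially rises at that slope. By concavity, the gain from delegating never exceeds the tax, so the user gives it up. Appendix C has the full proof.

**Illustrative example.** The remaining hypothesis (3) cannot simply be deleted.

**Example 1.** Let $D=2$, $\nu=0$, $Q(z)=z_2-e^{z_1}$, $C_1(x,y)=e^x-e^y+\frac12(x-y)^2$ and $C_2(x,y)=x-y$. The two sides of (3) are equal, and no type loses quality at any penalty (Appendix C.2).

## 5 Impact on Detected Attribute

Unlike usage and quality, the detected attribute responds in the same direction for every user.

**Theorem 4.** *Let $\beta>0$. Every type satisfies $h_1\le z_1^*$ and $\hat z_1\le z_1^*$, and some type satisfies both strictly.*

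**Proof sketch.** Raising the attribute above $z_1^*$ cannot reduce the penalty or improve the rest of the utility. Appendix D has the full proof.

## 6 Discussion

The shape of the tax explains both distortions found by JHK. Usage can rise when the tax falls somewhere, and quality can fall when the tax rises at least linearly from the threshold.

**Model discussion and limitations.** Our proofs use neither (A4) nor the standing assumption that $Q_1$ is monotone. Theorem 2 and the weak inequalities in Theorem 4 do not use concavity. Separability does matter, since it makes the tax a function of one coordinate. Like the originals, the distortion theorems exhibit affected types without saying how common they are. We do not revisit JHK's empirical study.

## References

- E. Dekel, J. K.-H. Quah and L. Sinander. Comparative statics with adjustment costs and the Le Chatelier principle. arXiv:2206.00347, 2022.
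- R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
- L. Huang and N. K. Vishnoi. Path dependence under adaptive AI delegation. arXiv:2603.02950, 2026.
- M. Jagadeesan, T. Hashimoto and J. Kleinberg. LLM detection as an intervention: Downstream impact under strategic user behavior. arXiv:2607.19300, 2026.
- H. J. Kleven and M. Waseem. Using notches to uncover optimization frictions and structural elasticities: Theory and evidence from Pakistan. *Quarterly Journal of Economics*, 2013.
- A. S. Malik. Avoidance, screening and optimum enforcement. *RAND Journal of Economics*, 1990.
- P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 1994.
- J. Nussim and A. D. Tabbach. Controlling avoidance: Ex ante regulation versus ex post punishment. *Review of Law & Economics*, 2008.
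- C. W. Sanchirico. Detection avoidance. *New York University Law Review*, 2006.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## Appendix A. Proof for Section 2

**Proof of Lemma 1.** We first restrict to a compact set of choices. For infinite costs, only $z=m(\alpha)$ has finite utility. For finite costs, each term $Q_i(z_i)-C_i(m_i(\alpha),z_i)$ is bounded above by (A1), and by (A5) it tends to $-\infty$ as $z_i\to-\infty$, uniformly in $\alpha$. Since $U$ is upper semicontinuous, with or without the penalty, its maximizers form a nonempty compact set. The tie-breaking rule can therefore be applied.

Now write

$$U(\alpha,z)=f(\alpha)-\beta\,\mathbf 1[z_1>\nu]-\sum_iK_i(m_i(\alpha),z_i).\tag{4}$$

Every edit has positive net cost, so a coordinate is edited only if doing so removes the penalty. This gives part 1 and the claims about $\hat z$. A draft with $m_1(\alpha)>\nu$ either stays flagged, at a least loss of $\beta$, or is edited to $z_1\le\nu$, at a least loss of $E(m_1(\alpha))$. Hence $\max_zU(\alpha,z)=f(\alpha)-T(m_1(\alpha))$ for all $\alpha$. ∎

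## Appendix B. Proofs for Section 3

Let $R(a,b)=Q_1(a)+Q_1'(a)(b-a)-Q_1(b)$, which is nonnegative by concavity. Since $W=Q_1-E$,

$$(1)\iff E(a)-E(b)>R(a,b),\qquad\qquad(2)\iff E(a)-E(b)>0.$$

### B.1 Proof of Theorem 1

Take $h=(a,0,\dots,0)$, $\ell=(b,0,\dots,0)$ and $\gamma=-Q_1'(a)(b-a)$. This is a valid type, because (1) and (A2) give $\gamma>W(a)-W(b)\ge0$.

Since $f'(0)=0$, we have $\alpha^*=0$. Since $f(0)-f(1)=R(a,b)$, Lemma 1 gives $\hat\alpha>0$ whenever

$$T(a)-T(b)>R(a,b).\tag{5}$$

For $\beta>E(a)$ we have $T(a)=E(a)$ and $T(b)\le E(b)$, so (5) follows from (1). ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *If $a<b$ and $T(a)>T(b)$, then $a>\nu$, costs are finite, and $E(a)-E(b)\ge T(a)-T(b)$.*

*Proof.* Since $T(a)>0$, we have $a>\nu$ and $T(a)\le E(a)$. Since $b>\nu$ and $T(b)<\beta$, we have $E(b)=T(b)<\infty$. ∎

*Proof of Theorem 2.* Put $a=m_1(\alpha^*)$ and $b=m_1(\hat\alpha)$, so that $a<b$. Because $\hat\alpha$ is the least maximizer of $f-T\circ m_1$, and $\alpha^*$ maximizes $f$,

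$$T(a)-T(b)>f(\alpha^*)-f(\hat\alpha)\ge0.$$

By Lemma 2, costs are finite, $a>\nu$, and (2) holds. ∎

### B.3 Proof of Corollary 1

By Theorem 2, it suffices to show for finite costs that $E$ is weakly increasing. This holds if $K_1(\cdot,y)$ is weakly increasing for each $y$. When $Q_1$ is weakly increasing, that follows from (A2). When $\partial_1\partial_2C_1\le0$, we have

$$\partial_1K_1(x,y)\ge\partial_1K_1(x,x)\ge0\qquad(y\le x).$$

The last inequality holds because $K_1(\cdot,x)$ is nonnegative on $[x,\infty)$ and vanishes at $x$. ∎

### B.4 Proof of Proposition 1

Let $g$ be any real function on $[a,b]$ with $g(a)>g(b)$, and cut $[a,b]$ into $n$ equal pieces. The drops of $g$ across the pieces sum to $g(a)-g(b)$. The values of $R$ on the pieces sum to a Riemann sum for $\int_a^bQ_1'$ minus that integral, which tends to $0$. So for large $n$, some piece $[a',b']$ satisfies

$$g(a')-g(b')>R(a',b').$$

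For part 1, taking $g=E$ turns a pair satisfying (2) into a pair satisfying (1). The converse holds because $R\ge0$.

For part 2, the proof of Theorem 2 shows that higher usage forces a drop in $T$. Conversely, if $T$ drops, taking $g=T$ gives a pair satisfying (5). By Lemma 2, costs are finite, and this pair lies above $\nu$ and satisfies (1). The type built from it in Appendix B.1 has $\hat\alpha>\alpha^*$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 3

**Lemma 3.** *If costs are infinite or (3) holds, there are $s,\epsilon>0$ such that $T(\nu+t)\ge st$ for $0\le t\le\epsilon$.*

*Proof.* For infinite costs, take $s=\beta$ and $\epsilon=1$. Otherwise (3) says that $\partial_1K_1(\nu,\nu)>0$. Choose $s,\delta>0$ with $\partial_1K_1\ge s$ on $[\nu,\nu+\delta]\times[\nu-\delta,\nu]$. By (A1) and (A5), $c=\min_{y\le\nu-\delta}K_1(\nu,y)$ exists and is positive. For $0<t\le\delta$,

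$$K_1(\nu+t,y)\ \ge\ \begin{cases}st&\text{if }\nu-\delta\le y\le\nu,\text{ by integrating }\partial_1K_1,\\[2pt] c+Q_1(\nu+t)-Q_1(\nu)&\text{if }y\le\nu-\delta,\text{ by (A2)}.\end{cases}$$

For all small $t$, both the second bound and $\beta$ exceed $st$. Hence $T(\nu+t)\ge st$. ∎

*Proof of Theorem 3.* Take $s,\epsilon$ from Lemma 3. Choose $h$ with $h_1=\nu$ and $Q_j'(h_j)\ne0$. By adjusting $v_j$, choose $v\in\mathbb R^D$ with $v_1=1$ and $\nabla Q(h)\cdot v=s$. Let $\ell=h+\epsilon v$ and $\gamma=0$. Then $f'(0)=s\epsilon$, so concavity and Lemma 3 give

$$f(\alpha)-f(0)\le s\epsilon\alpha\le T(\nu+\epsilon\alpha)\qquad(0\le\alpha\le1).\tag{6}$$

By Lemma 1, $\hat\alpha=0$ and $\hat z=h$. On the other hand, $f=Q\circ m$ and $f'(0)>0$, so

$$Q(z^*)=\max f>f(0)=Q(\hat z).$$

For a gain in quality, take instead $\nabla Q(h)\cdot v=-s$ and $\gamma=2s\epsilon$. Again $f'(0)=s\epsilon$, so $\alpha^*>0$, and (6) gives $\hat z=h$. By concavity, $Q(z^*)\le Q(h)-s\epsilon\alpha^*<Q(\hat z)$.

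Finally, a type with $\ell_1\le\nu$ is never taxed, so it has $\hat z=z^*$. ∎

### C.2 Verification of Example 1

No other result depends on this example. Here $K_1(x,y)=\frac12(x-y)^2$ and $K_2(x,y)=2(x-y)$, and (A1)–(A5) hold by inspection. The tax is $T(x)=\min\{\beta,x^2/2\}$ for $x\ge0$. Since $\partial_1\partial_2C_1=-1$, Corollary 1 gives $\hat\alpha\le\alpha^*$. If $\hat\alpha=\alpha^*$, the only possible change is a lower first coordinate, which improves quality.

Otherwise, put $x=m_1(\hat\alpha)$, $d=z_1^*-x>0$ and $q=(\ell_2-h_2)/(\ell_1-h_1)$. Concavity gives $f'(\hat\alpha)>0$, so $T$ cannot be constant just to the right of $x$. Hence $x\ge0$ and $x^2/2<\beta$, which gives $\hat z_1=0$. The right derivative of $f-T\circ m_1$ at $\hat\alpha$ is nonpositive and $\gamma\ge0$, so $q\le e^x+x$. Therefore

$$Q(\hat z)-Q(z^*)=e^{x+d}-1-qd\ \ge\ e^x(e^d-1-d)+(e^x-1)-xd\ \ge\ \tfrac12d^2+\tfrac12x^2-xd\ \ge\ 0.\qquad∎$$

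## Appendix D. Proof for Section 5

**Proof of Theorem 4.** By Lemma 1, $z_1^*=m_1(\alpha^*)\ge h_1$.

Suppose that $\hat z_1>z_1^*$. Then $m_1(\hat\alpha)\ge\hat z_1>m_1(\alpha^*)$, so $\hat\alpha>\alpha^*$. But $(\alpha^*,z^*)$ maximizes the utility without the penalty, and it incurs no more penalty than $(\hat\alpha,\hat z)$. It is therefore also optimal under detection, contradicting the tie-breaking rule.

For strictness, take $h=(\nu,0,\dots,0)$, $\ell=(\nu+\epsilon,0,\dots,0)$ and $\gamma=\beta/2$. For small $\epsilon>0$,

$$f'(0)=\beta/2+\epsilon Q_1'(\nu)\in(0,\beta).$$

Thus $\alpha^*>0$ and $z_1^*>\nu=h_1$. By (4) and concavity, every flagged choice has utility at most $f(0)+f'(0)-\beta<f(0)=U(0,h)$. Hence $\hat z_1\le\nu<z_1^*$. ∎
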